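# How Much Does Misalignment Cost? Tight Learning Curves for Approximately Decomposable Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Splitting a task among $K$ agents can cut the amount of training data by a factor of $K$ when the reward is an average of per-agent rewards. Su and Wu (2026) showed that the saving survives a misalignment $\alpha$ between the true and decomposed rewards, provided that the target error exceeds $2\alpha$. We determine how far this guarantee can be improved.

Suppose that each agent has $e^h$ policies and that every split into $m$ teams has misalignment at most $a(m)$. For sufficiently rich policy classes, we prove that the best error achievable from $n$ prompts is
$$(2+o(1))\,a(Kh/n)+\Theta\big(\sqrt{h/n}\big),$$
where the $o(1)$ vanishes as $Kh/n$ grows. This holds for every nondecreasing $a$ that is concave in $\log m$, which covers all rewards up to constant factors. The lower bound applies to every learner, even one that knows the true reward. The matching upper bound turns the product of team size and $\varepsilon^{-2}$ in the existing guarantee into a sum. Under the alignment hypothesis of Su and Wu, we also find the sample complexity up to constants at every small target error: above, at and below $2\alpha$.

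## 1 Introduction

A language-model system can be trained by single-agent reinforcement learning (SARL), in which one policy writes the whole response. It can also be trained by multi-agent reinforcement learning (MARL), in which each of $K$ smaller policies writes one segment. The statistical case for MARL is that one prompt can teach all the agents at once. If the reward is an average of per-agent rewards, the number of prompts needed depends on the size of one agent and not on the size of the system.

Real rewards also score how well the segments fit together. Su and Wu (2026) capture this with a **task alignment factor** $\alpha$, the largest gap between the true reward and its per-agent decomposition. For agents of dimension $d$, they prove that $\widetilde O\big(d/(\varepsilon-2\alpha)^2\big)$ prompts give an $\varepsilon$-optimal policy whenever $\varepsilon>2\alpha$. This creates a trade-off, since a finer split makes each agent easier to train and distorts the reward more.

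**Existing Gap.** Only an upper bound on this trade-off is known, and it concerns a learner that optimizes the decomposed reward. The threshold $2\alpha$ could therefore be an artifact of optimizing the wrong objective. The bound says nothing for $\varepsilon\le2\alpha$. In that range it can only be applied after merging agents into larger teams, at a cost proportional to the team size. We ask: **given how misalignment grows with the number of teams, what is the smallest error that any learner can reach from $n$ prompts?**

**Challenges.** *First*, a lower bound needs a reward that is hard to learn and also meets a prescribed misalignment budget for every partition of the agents. To identify the leading constant, the reward must use essentially all of that budget. *Second*, the upper bound must exploit many partitions together. Our proof chooses a different hierarchy of partitions for each training prompt, and the cost of using these hierarchies must not grow with $K$.

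**Contribution.** Let $h$ be the logarithm of the number of policies per agent, and let $\alpha_m$ be the worst misalignment over splits into $m$ teams.

- We prove a lower bound for all learners (Theorem 4.2). With fewer than order $Kh/m$ prompts, an error of nearly $2\alpha_m$ can be unavoidable. The hard reward asks that the segments of a response come from a common reference answer.
- We prove a matching upper bound for empirical reward maximization (Theorem 4.1). Together these give the minimax learning curve, including its leading constant (Theorem 4.3). When $m$ teams are accurate enough, the sample complexity is of order $Kh/m+h/\varepsilon^2$, in place of the $Kh/(m\varepsilon^2)$ obtained by merging agents (Proposition 4.5).
- We give the tight form of the misalignment theorem of Su and Wu (Theorem 4.6). Its threshold $2\alpha$ and its rate $(\varepsilon-2\alpha)^{-2}$ are optimal among bounds that do not depend on $K$. At the threshold, order $Kh/\log K$ prompts are necessary and sufficient for fixed small $\alpha$. Well below it, MARL keeps an advantage of order $\min\{K,\alpha^{-2}\}$.

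## 2 Related Work

**Agentic LLM Systems.** The closest work is Su and Wu (2026, Section 4.3), from which we take the model and the alignment factor. Other recent analyses compare one agent with many through information loss at inference time (Ao et al., 2026; Yu et al., 2026; Anchan and Sen, 2026). Wang et al. (2026) show that a factor of two is tight for a planner that optimizes a decomposed model. Our lower bound obtains this factor for every learner with limited data, whatever objective it uses.

**Approximate Additivity.** Kalton and Roberts (1983) proved that nearly additive set functions are uniformly close to additive ones. Feige et al. (2017) and Ho and Kania (2026) improved the constant. On general convex bodies the loss is logarithmic in the dimension (Brudnyi and Kalton, 2000), as witnessed by the entropy functional of Ribe (1979). Our auxiliary Lemma A.1 is a discrete estimate of this kind. It uses their duality approach and the recombination operator studied by Rabani et al. (1998). Our hard reward combines the functionals of Kalton and Peck (1979) with minimum-entropy set cover (Halperin and Karp, 2005).

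**Theoretical Analysis of Misspecified Learning.** Lower bounds for nearly linear objectives usually count evaluations of the objective (Chierichetti et al., 2015; Du et al., 2020; Lattimore et al., 2020). Here evaluations are free and prompts are scarce. Our upper bound draws on mutual-information generalization bounds (Russo and Zou, 2016), including their per-sample and chained forms (Bu et al., 2020; Asadi et al., 2018). It also uses the random-subset argument of Katz and Trevisan (2000) and an inequality of Talagrand (1995). We combine these tools to chain over partitions of the agents.

## 3 Preliminaries and Problem Formulation

**Notation.** Logarithms are natural unless a base is shown. The letters $c,C$ denote positive absolute constants, and $\lesssim,\gtrsim,\asymp$ hide such constants. We write $[K]=\{1,\dots,K\}$, $y_T=(y_i)_{i\in T}$ and $\operatorname{osc}f=\max f-\min f$. Total variation distance is denoted by $\mathrm{TV}$.

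### 3.1 MARL Formulation

A prompt $x$ is drawn from an unknown distribution on a countable set. There are $K\ge2$ agents. Agent $i$ has a parameter $\theta_i\in\Theta_i$ and draws a segment $y_i\sim\pi_{\theta_i}(\cdot\mid x)$ from a finite set, independently of the other agents. For a reward $R$, put
$$F_x(\theta)=\mathbb E_{y\sim\pi_\theta(\cdot\mid x)}R(x,y),\qquad J(\theta)=\mathbb E_xF_x(\theta),\qquad \operatorname{Err}(\theta)=\max_{\theta'}J(\theta')-J(\theta).$$

A *learner* knows $R$ and the policies, receives $n\ge1$ independent prompts, and returns a parameter $\hat\theta$, possibly at random. An *empirical maximizer* maximizes $\widehat J_n=\frac1n\sum_tF_{x_t}$.

This is the setting used in the proof of the misalignment theorem of Su and Wu. There, too, each agent's value depends only on its own parameter, and values are computed exactly on the sampled prompts. Our lower bounds also cover learning from rollouts, which our learners can simulate. They cover turn-taking agents as well, since such agents may ignore the history.

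### 3.2 The Alignment Profile

Let $F$ be a $[0,1]$-valued function of $K$ finite variables, and let $\mathcal P$ be a partition of $[K]$ into *teams*. A *$\mathcal P$-decomposition* is a function
$$A(y)=\sum_{T\in\mathcal P}\frac{|T|}{K}\,r_T(y_T),\qquad 0\le r_T\le1.$$

**Definition 3.1 (Alignment profile).** For integers $m\ge1$, let
$$\alpha_m(F)=\max_{|\mathcal P|\le m}\ \min_{A\text{ a }\mathcal P\text{-decomposition}}\|F-A\|_\infty .$$
The alignment profile of a task is $\alpha_m=\sup_x\alpha_m(R(x,\cdot))$.

We have $0=\alpha_1\le\alpha_2\le\dots\le1/2$. A per-agent decomposition is a $\mathcal P$-decomposition for every $\mathcal P$. Hence $\alpha_K$ is the alignment factor of Su and Wu for the best per-agent rewards. Averaging each $r_T$ over the segments shows that $\alpha_m(F_x)\le\alpha_m$.

**Definition 3.2 (Admissible profile).** A function $a:[1,\infty)\to[0,1/4]$ is *admissible* if $a(1)=0$ and $t\mapsto a(e^t)$ is nondecreasing and concave. A jump at $1$ is allowed.

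Concavity gives, for $1<u\le u'$,
$$a(uu')\le a(u)+a(u'),\qquad a(u')\le a(u)\,\frac{\log u'}{\log u}.\tag{1}$$

### 3.3 Sample Complexity and Assumptions

**Assumption 3.3 (Bounded reward and capacity).** We have $0\le R\le1$ and $|\Theta_i|\le q$ for all $i$, where $q\ge2$. We put $h=\log q$.

Let $\mathcal M(a)$ be the class of tasks that satisfy Assumption 3.3 and have $\alpha_m\le a(m)$ for $2\le m\le K$. Call $(n,\varepsilon)$ *achievable* if some learner has $\Pr[\operatorname{Err}(\hat\theta)\le\varepsilon]\ge9/10$ on every task in $\mathcal M(a)$. The *minimax error* $\varepsilon_n(a)$ is the infimum of the achievable $\varepsilon$. The *sample complexity* $N_a(\varepsilon)$ is the least achievable $n$.

Su and Wu use Lipschitz classes of dimension at most $d$. In these, $\theta_i$ lies in a ball of radius $B_i$, the law of segment $i$ is $L_i$-Lipschitz in total variation, and $\gamma=\max_iL_iB_i$. Our results transfer in both directions.

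- Rounding each $\theta_i$ to a net of radius $\eta/(KL_i)$ changes $J$ by at most $\eta$. So our upper bounds hold with $h=d\log(1+2K\gamma/\eta)$ and extra error $\eta$. The same logarithm appears in their theorem.
- The unit ball of $\mathbb R^d$ contains $2^d$ points at mutual distance at least $1/2$. Any one-token policies indexed by these points satisfy their assumptions with $\gamma\le4$. So our lower bounds hold with $h=d\log2$.

## 4 Main Results

We state the upper and lower bounds first and combine them into a learning curve. We then compare with SARL and return to the case of a single alignment factor. The proofs are in the appendices.

### 4.1 Upper and Lower Bounds

**Theorem 4.1 (Upper bound).** Under Assumption 3.3, with probability at least $1-\delta$, every empirical maximizer satisfies both
$$\operatorname{Err}(\hat\theta)\le\min_{2\le m\le K}\Big\{2\alpha_m+C\alpha_m\sqrt{\frac{Kh}{mn}}\Big\}+C\sqrt{\frac{h+\log(1/\delta)}n}\tag{2}$$
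and
$$\operatorname{Err}(\hat\theta)\le C\alpha_2\sqrt{\frac{Kh}{n}}+C\sqrt{\frac{h+\log(1/\delta)}n}.\tag{3}$$

Applied to $m$ equal teams, the theorem of Su and Wu gives error $2\alpha_m+\widetilde O(\sqrt{Kh/(mn)})$. In (2), the term that depends on the team size is multiplied by $\alpha_m$. The remaining term is the cost of training one agent. The learner does not need to choose $m$ or compute a decomposition.

**Theorem 4.2 (Lower bound).** Let $a$ be admissible and $\xi\in(0,1]$. Let $2\le m\le K$ be an integer, and suppose that
$$q\ge(64m)^8,\qquad n\le\frac{Kh}{48\,m\log(6/\xi)}.$$
For every learner there is a task in $\mathcal M(a)$ on which, with probability at least $1/8$,
$$\operatorname{Err}(\hat\theta)>(2-\xi)\,a(m)+2^{-8}\min\{1,\sqrt{h/n}\}.$$

In the hard task, each prompt lists reference answers, and a response is penalized for mixing segments from different references. One hidden reference appears in every prompt. Until the learner locates it, the learner pays almost the full penalty for mixing $m$ references. The condition on $q$ asks for only $O(\log m)$ bits of parameters per agent.

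### 4.2 The Minimax Learning Curve

**Theorem 4.3 (Learning curve).** Let $a$ be admissible, let $n\ge h$, and put $u=Kh/n$.

(i) If $q\ge K$, then
$$\varepsilon_n(a)\asymp\sqrt{\frac hn}+\begin{cases}a(u),&u\ge2,\\ a(2)\sqrt u,&u\le2.\end{cases}$$

(ii) If $u$ exceeds an absolute constant and $q\ge(64u)^8$, then with $\kappa=C\log\log u/\log u$,
$$(2-\kappa)\,a(u)+c\sqrt{h/n}\ \le\ \varepsilon_n(a)\ \le\ (2+\kappa)\,a(u)+C\sqrt{h/n}.$$

Thus $n$ prompts are enough to coordinate teams of about $n/h$ agents. The learner pays twice the misalignment of a split into teams of that size.

The next result shows that admissibility costs no generality beyond constant factors.

**Proposition 4.4 (Profiles that occur).** Every task has an admissible $a$ with $a(m)/2\le\alpha_m\le10a(m)$ for $2\le m\le K$. Conversely, every admissible $a$ has a reward with $a(m)/2\le\alpha_m\le a(m)$ for $2\le m\le K$.

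For example, suppose that every split into two teams has misalignment at most $\beta$. By Lemma A.1, the profile is then at most a constant times $a(m)=\min\{1/4,\beta\log_2m\}$. For this $a$, and below the cap of $1/4$, the leading term of the minimax error is $2\beta\log_2(Kh/n)$. It decreases only logarithmically with the amount of data.

### 4.3 Relative Sample Efficiency

**Proposition 4.5.** Let $a$ be admissible, $2\le m\le K$, $q\ge(64m)^8$, $\xi\in(0,1]$ and $0<\varepsilon\le2^{-9}$. Then
$$\varepsilon\ge(2+\xi)a(m)\ \Longrightarrow\ N_a(\varepsilon)\lesssim\frac1{\xi^2}\Big(\frac h{\varepsilon^2}+\frac{Kh}m\Big),$$
$$\varepsilon\le(2-\xi)a(m)\ \Longrightarrow\ N_a(\varepsilon)\gtrsim\frac h{\varepsilon^2}+\frac{Kh}{m\log(6/\xi)}.$$

A single agent with the same $q^K$ joint policies and an unrestricted reward needs $\Theta(Kh/\varepsilon^2)$ prompts. Training $m$ merged teams is guaranteed to save a factor of about $m$. Proposition 4.5 raises the saving to order $\min\{K,m/\varepsilon^2\}$ for errors just above $2a(m)$. It also shows that no larger saving is possible just below $2a(m)$.

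### 4.4 Cost of Task Misalignment

The hypothesis of Su and Wu is $\alpha_K\le\alpha$. It corresponds to the admissible profile with $a(u)=\alpha$ for all $u>1$. We write $N_\alpha$ for its sample complexity.

**Theorem 4.6 (Tight form of the misalignment bound).** Let $0<\alpha\le1/4$, $0<\varepsilon\le2^{-9}$ and $q\ge2^{56}$. Then
$$N_\alpha(\varepsilon)\asymp\frac h{\varepsilon^2}+\min\Big\{\frac h{(\varepsilon-2\alpha)_+^2},\ \frac{K\alpha^2h}{\lambda\,\varepsilon^2}\Big\},\qquad \lambda=\log\Big(2+\frac{\alpha}{\max\{|\varepsilon-2\alpha|,\,K^{-1/2}\}}\Big).$$
The first entry of the minimum is infinite when $\varepsilon\le2\alpha$.

In particular:

| Target error | Sample complexity |
|---|---|
| $\varepsilon>2\alpha$, with $K$ large enough | $h/(\varepsilon-2\alpha)^2$ |
| $\varepsilon=2\alpha$, with $K\alpha^2\ge2$ | $Kh/\log(K\alpha^2)$ |
| $\varepsilon\le\alpha$ | $(1+K\alpha^2)h/\varepsilon^2$ |

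By the first row, the bound of Su and Wu is optimal for many agents, up to its logarithm, even for a learner that uses the true reward. The other rows lie outside the range of their theorem. They show that dependence on $K$ becomes unavoidable exactly at $2\alpha$. They also show that MARL stays ahead of SARL by a factor of order $\min\{K,\alpha^{-2}\}$ as $\varepsilon\to0$.

## 5 Concluding Discussion

The alignment profile determines the worst-case learning curve of a multi-agent system. The bias $2\alpha_m$ of a decomposition is also an information-theoretic barrier, and passing it requires order $Kh/m$ prompts. The cost of coordinating a team adds to the cost of estimating rewards, where the earlier guarantee multiplied the two.

**Limitations and Future Work.** Our upper bounds count prompts and ignore the cost of rollouts and optimization. They assume that the agents act independently given the prompt. The profile is a maximum over all partitions, so the improvement in (2) is not claimed when only one particular split is known to be accurate. For Lipschitz classes, our bounds match only up to the logarithm in $h$ described in Section 3.3. We have not determined the learning curve for general profiles when $q$ is much smaller than $K$.

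## Appendix A. Alignment Profiles

We use the following observation twice. Suppose that two distributions have the same marginal on each team of a partition with at most $m$ teams. They give the same mean to every decomposition for that partition, so their means of $F$ differ by at most $2\alpha_m(F)$.

### A.1 From Coarse Splits to Fine Splits

**Lemma A.1.** For integers $2\le m\le M$, we have $\alpha_M(F)\le10\lceil\log_mM\rceil\,\alpha_m(F)$.

*Proof.* Write $\alpha_m$ for $\alpha_m(F)$. Fix $\mathcal P$ with at most $M$ teams and let $t=\lceil\log_mM\rceil$. Let $\Delta$ be the sup-norm distance from $F$ to the linear space of all sums $\sum_{T\in\mathcal P}g_T(y_T)$.

*Step 1: $\Delta\le2t\alpha_m$.* Assume that $\Delta>0$. By duality, some signed measure of $\ell_1$-norm one annihilates this space and integrates $F$ to $\Delta$. Since it annihilates constants, it equals $(P-Q)/2$ for two distributions $P,Q$. These have the same marginal on each team, and $\mathbb E_PF-\mathbb E_QF=2\Delta$.

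Label the teams by distinct strings in $[m]^t$. Let $\mathcal P_j$ merge the teams that have the same $j$th digit. Put $P_0=P$, and let $P_j$ be the product of the marginals of $P_{j-1}$ on the teams of $\mathcal P_j$. Each step changes the mean of $F$ by at most $2\alpha_m$.

By induction, $P_j$ is the product of the marginals of $P$ over the common refinement of $\mathcal P_1,\dots,\mathcal P_j$. For $j=t$ this refinement is $\mathcal P$. The same procedure applied to $Q$ therefore ends at the same distribution, and $2\Delta\le4t\alpha_m$.

*Step 2: restoring the ranges.* Write a best approximant as $b+\sum_Tg_T$, where $b$ is a constant, $\min g_T=0$ and $\max g_T=w_T$. Let $U$ be the union of the teams with $w_T>|T|/K$, and let $X=\sum_T(w_T-|T|/K)_+$.

Changing only $y_U$ can move the approximant by $|U|/K+X$. It moves $F$ by at most $|U|/K+2\alpha_2$, as the split $\{U,[K]\setminus U\}$ shows. Hence $X\le2\Delta+2\alpha_2$.

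Put $g'_T=\min\{g_T,|T|/K\}$ and $b'=b+X/2$. Then $b'+\sum_Tg_T'$ is within $\Delta'=2\Delta+\alpha_2$ of $F$. Its minimum is $b'$ and its maximum is $b'+W$, where $W=\sum_T\max g_T'\le1$. Since $0\le F\le1$, we can move $b'$ into $[0,1-W]$ at a cost of at most $\Delta'$.

Now share this constant among the teams, giving team $T$ a nonnegative amount of at most $|T|/K-\max g'_T$. The result is a $\mathcal P$-decomposition with error at most $2\Delta'\le(8t+2)\alpha_m\le10t\alpha_m$. ∎

### A.2 Rewards with a Prescribed Profile

Fix an admissible $a$ and a set $\mathcal C$ of reference words of length $K$. Given a word $z$, call a nonempty group $G\subseteq[K]$ *explained* if $|G|=1$ or if $z_G=c_G$ for some $c\in\mathcal C$. For $T\subseteq[K]$, define
$$\Gamma_T(z)=\min\sum_G\frac{|G|}K\cdot2a\Big(\frac K{|G|}\Big),$$
where the minimum is over partitions of $T$ into explained groups. This depends only on $z_T$ and lies in $[0,2a(K)|T|/K]$. The *mixing penalty* is $\Gamma=\Gamma_{[K]}$. It vanishes on $\mathcal C$.

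**Lemma A.2.** If $|\mathcal P|\le m\le K$, then $2a(K)-\Gamma$ is within $a(m)$ of a $\mathcal P$-decomposition whose team rewards lie in $[0,3/4]$.

*Proof.* We first show that
$$\Gamma\le\sum_{T\in\mathcal P}\Gamma_T\le\Gamma+2a(m).\tag{4}$$
For the left inequality, combine the optimal partitions of the teams.

For the right inequality, take an optimal partition of $[K]$ and cut each group $G$ into its nonempty pieces $G\cap T$. These pieces are explained. With $p_T=|G\cap T|/|G|$, subadditivity and Jensen's inequality give
$$\sum_Tp_T\,a\Big(\frac K{|G\cap T|}\Big)\le a\Big(\frac K{|G|}\Big)+\sum_Tp_T\,a\Big(\frac1{p_T}\Big)\le a\Big(\frac K{|G|}\Big)+a\big(e^{H(p)}\big),$$
where $H(p)\le\log m$ is the entropy of $p$. Multiplying by $2|G|/K$ and summing over $G$ proves (4).

Now take $r_T=2a(K)+a(m)-\frac K{|T|}\Gamma_T$, which lies in $[0,3a(K)]\subseteq[0,3/4]$. By (4), the resulting decomposition has error at most $a(m)$. ∎

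### A.3 Proof of Proposition 4.4

Given a task, put $a(1)=0$ and, for $u>1$,
$$a(u)=\min\Big\{\frac14,\ \min_{2\le k\le K}\alpha_k\,(1+\log_ku)\Big\}.$$
This function is admissible, and the choice $k=m$ gives $a(m)\le2\alpha_m$. We also have $\alpha_m\le10\alpha_k(1+\log_km)$ for every $k$. This follows from monotonicity if $k\ge m$ and from Lemma A.1 otherwise. Since $\alpha_m\le1/2$, we conclude that $\alpha_m\le10a(m)$.

Conversely, use the alphabet $\mathbb Z_K$, let $\mathcal C$ be the set of constant words, and take the reward $2a(K)-\Gamma$. Lemma A.2 gives $\alpha_m\le a(m)$.

For the other inequality, form $m$ teams of size at most $\lceil K/m\rceil$, and let $Z$ be uniform on $\mathbb Z_K$. Compare the constant word $Z$ with the word in which team $j$ writes $Z+j$. The two words have the same team marginals. The first has $\Gamma=0$. In the second, every explained group lies inside a team. Since $K/\lceil K/m\rceil\ge(m+1)/2\ge\sqrt m$, the second word has $\Gamma\ge2a(\sqrt m)\ge a(m)$ by (1). Hence $2\alpha_m\ge a(m)$. ∎

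## Appendix B. The Upper Bound

### B.1 From Random Teams to a Partition

For an integer $b\ge1$, let $S_b$ be a random subset of $[K]$ that contains each agent independently with probability $1/b$.

We use the two-point case of Talagrand (1995, Theorem 3.1.1). Let $\omega$ have independent coordinates, and let $\mathcal D$ be a set of outcomes with positive probability. Put
$$f(\omega)=\min_{\omega',\omega''\in\mathcal D}\big|\{i:\omega_i\notin\{\omega'_i,\omega''_i\}\}\big|.$$
Then $\mathbb E\,2^{f(\omega)}\le\Pr[\omega\in\mathcal D]^{-2}$.

**Lemma B.1.** Let $\mathcal D$ be a family of subsets of $[K]$ that is closed under taking subsets, with $\Pr[S_b\in\mathcal D]\ge1/2$. Then $[K]$ can be partitioned into at most $2b$ members of $\mathcal D$ and at most $2b$ further singletons.

*Proof.* Apply Talagrand's inequality to the indicator vector of $S_b$. By Jensen's inequality, $\mathbb Ef\le2$. So two members of $\mathcal D$ cover all of $S_b$ except at most two agents on average.

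Color the agents independently and uniformly with $b$ colors. Each color class has the law of $S_b$. Hence, for some coloring, $2b$ members of $\mathcal D$ cover all but at most $2b$ agents. Shrink these members to make them disjoint. ∎

### B.2 Chaining over Partitions

Let $P,Q$ be distributions on the domain of $F$. Write $\tau(S)$ for the total variation distance between their marginals on $S$, and put $\bar\tau(b)=\mathbb E\,\tau(S_b)$.

**Lemma B.2.** For $m\ge4$ and $b=\lfloor m/4\rfloor$,
$$|\mathbb E_PF-\mathbb E_QF|\le2\alpha_m(F)\,\tau([K])+\frac1K\sum_{i=1}^K\tau(\{i\})+80\,\alpha_m(F)\sum_{k\ge0}(k+2)^2\,\bar\tau(4^kb).$$

*Proof.* Write $\alpha=\alpha_m(F)$, $b_k=4^kb$ and $\Lambda(f)=\mathbb E_Pf-\mathbb E_Qf$. We use two elementary facts. If $f$ depends only on the variables in $S$, then $|\Lambda(f)|\le\tau(S)\operatorname{osc}f$. Also, oscillations add over functions of disjoint sets of variables.

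*Step 1: the partitions.* Let $k^*$ be the least $k\ge0$ with $4b_k\ge K$. For $k<k^*$, consider the family $\{S:\tau(S)\le2\bar\tau(b_k)\}$. It is closed under taking subsets, and by Markov's inequality it contains $S_{b_k}$ with probability at least $1/2$. Let $\mathcal Q_k$ be the partition given by Lemma B.1, and call its further singletons *exceptional*. Let $\mathcal Q_{k^*}$ be the partition into singletons, all of them exceptional. In every case $|\mathcal Q_k|\le4b_k\le m^{k+1}$.

Let $\mathcal P_k$ be the common refinement of $\mathcal Q_0,\dots,\mathcal Q_k$, so that $|\mathcal P_k|\le m^{(k+1)^2}$. Let $U_k$ be the set of agents that are exceptional at some level up to $k$, with $U_{-1}=\emptyset$. Each agent of $U_k$ forms a team of $\mathcal P_k$ on its own. Every other team $T\in\mathcal P_k$ satisfies $\tau(T)\le2\bar\tau(b_k)$.

*Step 2: a telescoping sum.* Let $A_k$ be a best $\mathcal P_k$-decomposition of $F$. Then $\|F-A_0\|_\infty\le\alpha$, and Lemma A.1 gives $\|F-A_k\|_\infty\le10(k+1)^2\alpha$. Write
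$$A_k=G_k+\sum_{i\in U_k}g_{k,i},$$
where $g_{k,i}\in[0,1/K]$ is the term of agent $i$ and $G_k$ collects the other teams. Note that $G_{k^*}=0$. For $k<k^*$, put
$$D_k=G_k-G_{k+1}-\sum_{i\in U_{k+1}\setminus U_k}g_{k+1,i}.$$
Then
$$F=(F-A_0)+\sum_{k=0}^{k^*}\ \sum_{i\in U_k\setminus U_{k-1}}g_{k,i}+\sum_{k<k^*}D_k.\tag{5}$$

*Step 3: bounding the terms.* The first term satisfies $|\Lambda(F-A_0)|\le2\alpha\tau([K])$. Each agent occurs exactly once in the double sum, which therefore contributes at most $\frac1K\sum_i\tau(\{i\})$.

The function $D_k$ does not involve the variables in $U_k$, while $A_k-A_{k+1}-D_k$ involves only those variables. Hence
$$\operatorname{osc}D_k\le\operatorname{osc}(A_k-A_{k+1})\le40(k+2)^2\alpha.$$
Since $\mathcal P_{k+1}$ refines $\mathcal P_k$, we can write $D_k$ as a sum with one function for each team of $\mathcal P_k$ outside $U_k$. It follows that $|\Lambda(D_k)|\le2\bar\tau(b_k)\operatorname{osc}D_k$. Applying $\Lambda$ to (5) finishes the proof. ∎

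### B.3 Proof of Theorem 4.1

Fix the prompts, and let $\sigma_1,\dots,\sigma_n$ be independent uniform signs. Let $\vartheta=\vartheta(\sigma)$ maximize $\sum_t\sigma_tF_{x_t}(\theta)$. Let $P_t$ and $Q_t$ be the laws of $\vartheta$ given $\sigma_t=1$ and $\sigma_t=-1$, and define $\tau_t,\bar\tau_t$ from this pair. Symmetrization gives
$$\mathbb E\max_\theta(\widehat J_n-J)(\theta)\le\mathbb E\,\frac2n\sum_t\sigma_tF_{x_t}(\vartheta)=\mathbb E\,\frac1n\sum_t\big(\mathbb E_{P_t}F_{x_t}-\mathbb E_{Q_t}F_{x_t}\big).$$

For any $S\subseteq[K]$, Pinsker's inequality gives $I(\sigma_t;\vartheta_S)\ge\tau_t(S)^2/2$. The signs are independent, so
$$\sum_tI(\sigma_t;\vartheta_S)\le I(\sigma;\vartheta_S)\le|S|h.$$
By the Cauchy–Schwarz and Jensen inequalities,
$$\frac1n\sum_t\tau_t(S)\le\sqrt{\frac{2|S|h}n},\qquad\frac1n\sum_t\bar\tau_t(b)\le\sqrt{\frac{2Kh}{bn}}.$$

Apply Lemma B.2 to each $F_{x_t}$. Using $\lfloor m/4\rfloor\ge m/8$ and $\sum_k(k+2)^22^{-k}=22$, we obtain for every $m\ge4$
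$$\mathbb E\max_\theta(\widehat J_n-J)(\theta)\le2\alpha_m\min\Big\{1,\sqrt{\frac{2Kh}n}\Big\}+\sqrt{\frac{2h}n}+C\alpha_m\sqrt{\frac{Kh}{mn}}.\tag{6}$$

Let $\theta^*$ maximize $J$. Every empirical maximizer satisfies
$$\operatorname{Err}(\hat\theta)\le(J-\widehat J_n)(\theta^*)+\max_\theta(\widehat J_n-J)(\theta).\tag{7}$$
The mean of the right side is bounded by (6), and changing one prompt changes it by at most $2/n$. By McDiarmid's inequality, it exceeds its mean by at most $\sqrt{2\log(1/\delta)/n}$ with probability at least $1-\delta$.

On this event, the bound in (2) holds for all $m\ge4$. Taking $m=4$ in (6) and using $\alpha_4\le20\alpha_2$ gives (3). Finally, (3) implies the cases $m=2,3$ of (2). ∎

## Appendix C. The Lower Bound

### C.1 Learning Biased Signs

The following is a standard form of Assouad's argument.

**Lemma C.1.** Let $v$ be uniform on $\{\pm1\}^D$, and put $\eta=\frac14\min\{1,\sqrt{D/n}\}$. An observation is a pair $(j,s)$, where $j$ is uniform on $[D]$ and $s$ is a sign with mean $\eta v_j$. Define the score of $w\in[-1,1]^D$ as $\mathbb E_{j,s}(1+w_js)/2$. With probability at least $1/4$, any estimator based on $n$ observations scores more than $\eta/8$ below $v$.

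*Proof.* Flipping one coordinate of $v$ changes the law of the sample by Kullback–Leibler divergence
$$\frac nD\,\eta\log\frac{1+\eta}{1-\eta}\le\frac{8n\eta^2}{3D}\le\frac16.$$
By Pinsker's inequality, the total variation distance is less than $0.3$. So for an estimator $\hat v$, the variable $W=\frac1{2D}\sum_j(1-\hat v_jv_j)\in[0,1]$ has mean at least $0.35$. Thus $\Pr[W>1/8]\ge(0.35-0.125)/0.875>1/4$. The loss in score equals $\eta W$. ∎

**Corollary C.2.** For every admissible $a$,
$$\varepsilon_n(a)\ge\frac1{32}\min\Big\{1,\sqrt{\frac h{2n}}\Big\},\qquad\varepsilon_n(a)\ge\frac{a(2)}{16}\min\Big\{1,\sqrt{\frac{Kh}{2n}}\Big\}.$$

*Proof.* Let $D=\lfloor\log_2q\rfloor\ge h/2$, and let agent $i$ output its parameter $w_i\in\{\pm1\}^D$. The prompts are the observations of Lemma C.1.

For the first bound, use the reward $\frac1K\sum_i\mathbf 1[w_{i,j}=s]$. Its profile is zero, and its value is the score of $\frac1K\sum_iw_i$.

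For the second, let $w\in\{\pm1\}^{KD}$ be the concatenated output and apply the lemma in dimension $KD$ with the reward $2a(2)\mathbf 1[w_j=s]$. This reward is within $a(2)$ of a constant, so the task belongs to $\mathcal M(a)$. ∎

### C.2 A Code of Reference Answers

Let $\operatorname{agr}(z,c)$ be the number of positions in which two words agree. The next lemma is a random-coding bound of the kind used in list decoding.

**Lemma C.3.** Let $2\le m\le K$, $k=\lfloor K/m\rfloor+1$, $p\ge(6m)^4$ an integer, and $L=\lfloor p^{k/4}\rfloor$. There are words $c_1,\dots,c_L\in[p]^K$ such that every $z\in[p]^K$ satisfies
$$\sum_{\ell:\ \operatorname{agr}(z,c_\ell)\ge k}\operatorname{agr}(z,c_\ell)\le3K.\tag{8}$$

*Proof.* Draw the words independently and uniformly, and fix $z$. Let $Y_\ell$ equal $\operatorname{agr}(z,c_\ell)$ if this is at least $k$, and zero otherwise. For $j\ge k>K/m$, we have $\Pr[Y_\ell=j]\le\binom Kjp^{-j}\le(em/p)^j$. Since $2em\le p^{1/4}$,
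$$\mathbb E\,p^{Y_\ell/2}\le1+\sum_{j\ge k}\big(p^{-1/4}/2\big)^j\le1+p^{-k/4}.$$
By independence, $\mathbb E\,p^{\sum_\ell Y_\ell/2}\le e$. Markov's inequality shows that (8) fails for this $z$ with probability at most $ep^{-3K/2}$. A union bound over $z$ gives total failure probability at most $ep^{-K/2}<1$. ∎

### C.3 Proof of Theorem 4.2

*Step 1: the tasks.* Put $p=\lfloor\sqrt q\rfloor\ge(64m)^4$, $D=\lfloor\log_2p\rfloor$ and $\rho=\xi/6$. Then $D\ge\log p\ge h/3$. Take $k$, $L$ and the words $c_\ell$ from Lemma C.3. Agent $i$ outputs its parameter $(z_i,w_i)\in[p]\times\{\pm1\}^D$, so it has at most $q$ policies.

A prompt is a triple $(\mathcal L,j,s)$ with $\mathcal L\subseteq[L]$, $j\in[D]$ and $s\in\{\pm1\}$. Let $\Gamma^{\mathcal L}$ be the mixing penalty for the references $\{c_\ell:\ell\in\mathcal L\}$. The reward is
$$R=2a(K)-\Gamma^{\mathcal L}(z)+\frac1{4K}\sum_{i=1}^K\mathbf 1[w_{i,j}=s].$$
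It lies in $[0,1]$. The last term decomposes exactly, with team rewards in $[0,1/4]$. By Lemma A.2, the task belongs to $\mathcal M(a)$ for every prompt distribution.

Draw $\ell^*\in[L]$ and $v\in\{\pm1\}^D$ independently and uniformly. They determine the prompt distribution as follows. The list $\mathcal L$ always contains $\ell^*$, and it contains each other index independently with probability $\rho$. Independently of the list, $(j,s)$ is drawn as in Lemma C.1. Let $(\hat z,\hat w)$ be the learner's output.

*Step 2: the learner misses the hidden reference.* Call $\ell$ *heavy* if $\operatorname{agr}(\hat z,c_\ell)\ge k$. By (8), there are at most $3K/k\le3m$ heavy indices.

Consider the modified experiment in which $\ell^*$ also enters each list with probability $\rho$. There the output is independent of $\ell^*$, so $\ell^*$ is heavy with probability at most $3m/L$. The likelihood ratio of the true experiment to the modified one is at most $\rho^{-n}$. The assumption on $n$ gives
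$$n\log\frac1\rho\le\frac18\cdot\frac K{2m}\cdot\frac h3\le\frac{k-1}8\log p.$$
Also $3m/L\le6mp^{-k/4}\le p^{-(k-1)/4}$. Since $k\ge2$ and $p\ge8^8$, in the true experiment
$$\Pr[\ell^*\text{ is heavy}]\le p^{-(k-1)/8}\le1/8.$$

*Step 3: missing it is costly.* Fix an output for which $\ell^*$ is not heavy, and draw a fresh list $\mathcal L$. Call agent $i$ *covered* if $\hat z_i=c_{\ell,i}$ for some heavy $\ell\in\mathcal L$. Each heavy index is present with probability $\rho$. By (8), the expected number of covered agents is at most $3\rho K$.

An explained group that contains an uncovered agent is either a singleton or agrees with a reference that is not heavy. In both cases its size is at most $K/m$. So each uncovered agent contributes at least $2a(m)/K$ to the penalty, and
$$\mathbb E_{\mathcal L}\,\Gamma^{\mathcal L}(\hat z)\ge2a(m)(1-3\rho)=(2-\xi)a(m).$$
In contrast, $\Gamma^{\mathcal L}(c_{\ell^*})=0$ for every list.

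*Step 4: adding the two errors.* The lists are independent of $v$, so Lemma C.1 applies to $\frac1K\sum_i\hat w_i$. With probability at least $1/4-1/8$, its conclusion holds and $\ell^*$ is not heavy. On this event, compare the output with the policy that has $z=c_{\ell^*}$ and $w_i=v$ for all $i$:
$$\operatorname{Err}(\hat\theta)>(2-\xi)a(m)+\frac\eta{32}\ge(2-\xi)a(m)+2^{-8}\min\{1,\sqrt{h/n}\}.$$
The probability is an average over $(\ell^*,v)$, so it is at least $1/8$ for some fixed choice. ∎

## Appendix D. Learning Curves and Relative Efficiency

### D.1 Proof of Theorem 4.3

Since $n\ge h$, we have $u\le K$. We apply Theorem 4.1 with $\delta=1/10$, for which $\log(1/\delta)\lesssim h$.

(i) For $u\le2$, the upper bound is (3). For $u\ge2$, use (2) with $m=\lceil u\rceil\le u^2$. By (1), this choice has $a(m)\le2a(u)$.

Corollary C.2 gives the lower bound $c\sqrt{h/n}$. Together with (1), it also gives the second term whenever $u$ is at most any fixed constant $u_0$. For $u>u_0$, take $m=\lceil u^{1/16}\rceil$. If $u_0$ is large enough, then $(64m)^8\le u\le q$ and $48m\log6\le u$. Theorem 4.2 with $\xi=1$ now gives $\varepsilon_n(a)\ge a(m)\ge a(u)/16$.

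(ii) For the upper bound, use (2) with $m=\min\{K,\lceil u\log^2u\rceil\}$. By (1),
$$a(m)\le\Big(1+\frac{C\log\log u}{\log u}\Big)a(u).$$
The middle term of (2) is at most $C\sqrt{h/n}$ if $m=K$, and at most $Ca(m)/\log u$ otherwise.

For the lower bound, apply Theorem 4.2 with $\xi=1/\log u$ and $m=\lfloor u/(48\log(6\log u))\rfloor$. By (1), $a(m)\ge(1-C\log\log u/\log u)\,a(u)$. ∎

### D.2 Proof of Proposition 4.5

In the first case, $\varepsilon-2a(m)\ge\xi\varepsilon/3$ and $a(m)\le\varepsilon/2$. The last two terms of (2) are then each at most $\xi\varepsilon/6$ once $n\ge C\xi^{-2}(h/\varepsilon^2+Kh/m)$.

In the second case, Corollary C.2 gives the term $h/\varepsilon^2$ and Theorem 4.2 gives the other term. ∎

### D.3 Proof of Theorem 4.6

Put $g=|\varepsilon-2\alpha|$ and $\zeta=\max\{g,K^{-1/2}\}/\alpha$, so that $\lambda=\log(2+1/\zeta)$.

*Upper bound.* Inequality (2) with $m=K$ gives $N_\alpha\lesssim h/(\varepsilon-2\alpha)_+^2$. It remains to prove that
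$$N_\alpha\lesssim\frac h{\varepsilon^2}+\frac{K\alpha^2h}{\lambda\varepsilon^2}.$$
If $\zeta\ge1/16$, then $\lambda\asymp1$ and this follows from (3).

Suppose that $\zeta<1/16$. Then $\varepsilon\asymp\alpha$ and $\lambda\asymp\log(1/\zeta)$. It suffices to show that $n\ge C'Kh/\log(1/\zeta)$ prompts are enough, for a large absolute constant $C'$. Put $\nu=\sqrt\zeta<1/4$.

Write $F_x=A_x+\alpha(2V_x-1)$, where $A_x$ is a per-agent decomposition and $0\le V_x\le1$. Fix $\theta$, and suppose that the empirical mean of $V_x(\theta)$ exceeds its true mean by more than $1-\nu$. Then the true mean is below $\nu$ and the empirical mean is above $1-\nu$. By the Chernoff–Hoeffding bound, this has probability at most
$$\Big(\frac\nu{1-\nu}\Big)^{(1-2\nu)n}\le\nu^{n/4}.$$
The probability that it happens for some $\theta$ is at most $e^{Kh}\nu^{n/4}\le1/20$.

The family $A_x$ has profile zero. By (6) and McDiarmid's inequality, its maximal deviation and the first term of (7) sum to at most $C\sqrt{h/n}$ with probability at least $19/20$. Hence, with probability at least $9/10$,
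$$\operatorname{Err}(\hat\theta)\le2\alpha(1-\nu)+C\sqrt{h/n}.$$
Since $K^{-1/2}\le\alpha\zeta$ and $\zeta\log(1/\zeta)\le1$, we have $\sqrt{h/n}\le\alpha\nu/\sqrt{C'}$. For large $C'$, the error is at most $2\alpha-\alpha\nu\le2\alpha-g\le\varepsilon$.

*Lower bound.* Corollary C.2 gives $N_\alpha\gtrsim h/\varepsilon^2$. For $\varepsilon\le\alpha/32$, it also gives $N_\alpha\gtrsim K\alpha^2h/\varepsilon^2$. For $\alpha/32<\varepsilon\le\alpha$, Theorem 4.2 with $m=2$ and $\xi=1$ gives $N_\alpha\gtrsim Kh$. Since $\lambda\ge\log2$, this settles the range $\varepsilon\le\alpha$.

Now let $\varepsilon>\alpha$. Take $m=2$ and $\xi=2^{-9}\min\{1,\zeta\}$, so that $\log(6/\xi)\asymp\lambda$. Let $n\le Kh/(96\log(6/\xi))$, and put $\omega=2^{-8}\min\{1,\sqrt{h/n}\}$. Then $\omega\ge2^{-8}K^{-1/2}$, and so $\xi\alpha\le\max\{g,\omega/2\}$. By Theorem 4.2, every learner has on some task, with probability at least $1/8$,
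$$\operatorname{Err}(\hat\theta)>2\alpha+\omega-\max\{g,\omega/2\}.$$

If $\varepsilon\le2\alpha$, the right side is at least $2\alpha-g=\varepsilon$. If $\varepsilon>2\alpha$, assume in addition that $n\le2^{-18}h/g^2$. Since $g\le2^{-9}$, we then have $\omega\ge2g$, and the right side is at least $2\alpha+g=\varepsilon$. Therefore
$$N_\alpha(\varepsilon)\gtrsim\min\Big\{\frac h{(\varepsilon-2\alpha)_+^2},\ \frac{Kh}\lambda\Big\}.$$
This implies the claimed bound because $\alpha/\varepsilon<1$. ∎
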